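# How Wrong Can the Price Estimate Be? Optimal Robustness of Bellman Bidding in Budget-Limited Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a fixed budget estimates the market price distribution, solves the Bellman equations once, and follows the resulting policy for $T$ auctions. We ask how inaccurate her estimate $q$ may be, and whether another policy would tolerate more error. For integer prices and any $q$ of full support, we first show that the switching curves of the Bellman policy stay within a constant of explicit straight lines. The slope of each line equalises two large-deviation exponents. We then classify every true distribution $p$ according to whether the regret of this policy is $O(1)$, $\Theta(\sqrt T)$ or $\Theta(T)$. In particular, the regret is bounded whenever $\mathrm{KL}(p\|q)$ is below an explicit radius $r(q)$. This radius is the best possible: every policy that bids according to residual budget and time has regret $\Omega(\sqrt T)$ at some $p$ with $\mathrm{KL}(p\|q)=r(q)$. As a consequence, a smoothed version of $\varepsilon$-First has $O(\ln T)$ expected regret under censored observations, given a lower bound on the nonzero price probabilities.

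## 1 Introduction

Advertisers in sponsored search spread a limited budget over many second-price auctions. When the distribution of the market price is known, the policy that maximises the number of wins solves a Markov decision process (MDP) [2]. In practice the distribution is estimated, and the MDP is expensive to solve again after each auction.

The $\varepsilon$-First algorithm of Tran-Thanh *et al.* [14] therefore solves it only once, after an exploration phase. Their $O(T^{2/3})$ regret bound balances the cost of exploring against an estimation error that is charged in every later auction. Yet in their experiments, $\varepsilon$-First is competitive with algorithms that keep learning. This suggests studying the frozen policy itself. *For which true distributions does the Bellman policy of a wrong distribution perform well, and could a different frozen policy tolerate more error?*

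The Bellman policy is tuned to one model, so one might expect it to be fragile. We prove that, measured by Kullback–Leibler (KL) divergence, no frozen policy is more robust. Our contributions are as follows:

- We determine the switching curves of the exact Bellman policy up to a constant number of currency units, for every horizon (Theorem 2).
- We find the order of its regret under every true distribution (Theorem 3).
- We show that it has bounded regret on the largest KL ball on which any policy based on budget and time can do so (Theorem 4).
- We deduce that $\varepsilon$-First needs only logarithmically many exploration auctions (Theorem 5).

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithms. Section 5 states the results, Section 6 works through an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The bidding model is that of Amin *et al.* [2] and Tran-Thanh *et al.* [14]. With a known distribution, it is a dynamic stochastic knapsack problem with unit rewards. Its value function need not be concave, and its optimal decisions need not be monotone in the budget [12].

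Most regret analyses therefore work with a simpler policy. Lueker [10] obtains logarithmic regret for continuous distributions. For finitely many types, Arlotto and Gurvich [3] obtain bounded regret in the multi-secretary problem. Their Budget-Ratio policy compares the budget per remaining step with midpoint thresholds, and they compare it numerically with the optimal policy. Vera and Banerjee [16] extend bounded regret to packing problems by compensated coupling, a technique we use in Appendix C. Besbes *et al.* [5] treat distributions with gaps, and Arlotto *et al.* [4] prove a central limit theorem for the optimal policy with continuous weights.

The work closest to ours is that of Vera, Arlotto, Gurvich and Levin [15]. In a more general allocation model, they show that Budget-Ratio algorithms keep bounded regret when the parameters are misspecified within explicit bounds, and they derive learning guarantees from this. The idea that bounded regret can survive a fixed error is theirs. Our results concern the exact dynamic program, give a necessary and sufficient condition, and identify the largest tolerance available to any Markov policy. We are not aware of an earlier determination of the optimal slopes or of this tolerance.

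Algorithms that keep learning address a different question. Flajolet and Jaillet [7] prove logarithmic bounds for bandits with knapsacks under non-degeneracy conditions. Li and Zhang [9] obtain constant regret when request types are observed.

Finally, robust MDPs [8, 11] modify the Bellman equations to guard against errors such as those in a KL ball. They produce Markov policies, so our lower bound applies to them. Choosing a threshold to equalise two error exponents goes back to Chernoff [6].

## 3 Model Description

There are $T$ auctions and an integer budget $B_1=B$. The market prices $x_t$ are i.i.d. with distribution $p$ on $\{1,\dots,C\}$, where $C\ge3$. Some prices may have probability zero.

At time $t$ there are $n_t=T-t+1$ auctions left, and the agent places an integer bid $0\le b_t\le\min\{B_t,C\}$. If $b_t\ge x_t$, she wins, observes $x_t$, and has $B_{t+1}=B_t-x_t$. Otherwise she learns only that she lost, and $B_{t+1}=B_t$. The payment for a bid of $k$ and its mean are
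$$y_k(x)=x\,I\{x\le k\},\qquad m_k(p)=\sum_{\sigma\le k}\sigma\,p(\sigma).$$

Let $G_p^A(B,T)$ be the expected number of wins of policy $A$, and let $G_p^*(B,T)$ be its maximum when $p$ is known. The regret, and its worst case over budgets, are
$$R_p^A(B,T)=G_p^*(B,T)-G_p^A(B,T),\qquad R_p^A(T)=\sup_B R_p^A(B,T).$$

A policy is *Markov* if its bid is drawn from a distribution that depends only on $(B_t,t)$. It may be designed for a particular initial budget and horizon. We write $\mathrm{KL}(p\|q)=\sum_\sigma p(\sigma)\ln\frac{p(\sigma)}{q(\sigma)}$.

## 4 Algorithms

Throughout, the estimate $q$ gives positive mass to every price. The agent can ensure this by smoothing.

### 4.1 The Bellman Policy

The policy $A_q$ is optimal for $q$. With budget $B'$ and $n+1$ auctions left, it places a feasible bid $b$ that maximises
$$\sum_{\sigma\le b}q(\sigma)\big[1+G_q^*(B'-\sigma,n)-G_q^*(B',n)\big].\tag{1}$$
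Ties may be broken arbitrarily.

### 4.2 Ratio Policies

Let $0=\theta_1<\theta_2<\dots<\theta_C$ with $\theta_k<k$, and let $h\ge1$. A *ratio policy* with these slopes and offset $h$ bids at least 1 whenever $B_t\ge1$, and for each $k\ge2$ satisfies
$$B_t\ge\theta_kn_t+h\ \Rightarrow\ b_t\ge k,\qquad\quad B_t\le\theta_kn_t-h\ \Rightarrow\ b_t<k.\tag{2}$$
Lueker's rule as used in [14], with a minimum bid of 1, has slopes $m_k(q)$ for $k\ge2$. The analogue of the midpoint rule of [3] has slopes $\frac12(m_{k-1}(q)+m_k(q))$.

### 4.3 The ε-First Algorithm

We use $\varepsilon$-First with an added smoothing parameter $\nu>0$.

1. In the first $n_0=\varepsilon T$ auctions, bid uniformly at random on $\{1,\dots,C\}$, capped by the residual budget.
2. Compute Suzukawa's estimate [13]
$$\hat p(\sigma)=\frac1{n_0}\sum_{t\le n_0}\frac{C}{C-\sigma+1}\,I\{x_t=\sigma\le b_t\},$$
and let $q$ be proportional to $\hat p+2\nu$.
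3. Follow $A_q$ in the remaining auctions.

## 5 Performance Analysis

For $k\ge2$ define, with $\min\emptyset=\infty$,
$$I_k^+(\theta)=\min\{\mathrm{KL}(p\|q):m_{k-1}(p)\ge\theta\},\qquad I_k^-(\theta)=\min\{\mathrm{KL}(p\|q):m_k(p)\le\theta\}.$$
These are the exponents of the two possible mistakes at a budget of $\theta$ per auction. Winning at price $k$ is a mistake if cheaper prices would have exhausted the budget. Losing is a mistake if prices up to $k$ fail to exhaust it.

**Lemma 1.** *There is exactly one $\theta=\theta_k(q)$ in $(m_{k-1}(q),m_k(q))$ with $I_k^+(\theta)=I_k^-(\theta)$. It satisfies $\theta<k-1$, and the common value $r=r_k(q)$ is at least $q(k)^2/2$. There are $\alpha,\beta>0$ such that*
$$p^+(\sigma)=q(\sigma)e^{r+\beta(y_{k-1}(\sigma)-\theta)},\qquad p^-(\sigma)=q(\sigma)e^{r+\alpha(\theta-y_k(\sigma))}$$
*are distributions with $m_{k-1}(p^+)=m_k(p^-)=\theta$ and $\mathrm{KL}(p^\pm\|q)=r$. Every $p$ satisfies*
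$$\mathrm{KL}(p\|q)\ge r+\max\big\{\beta(m_{k-1}(p)-\theta),\ \alpha(\theta-m_k(p))\big\}.\tag{3}$$
*The numbers $\theta,r,\alpha,\beta$ are continuous in $q$.*

Our first theorem says that the Bellman policy switches where these exponents balance.

**Theorem 2.** *For each $\eta>0$ there is $h=h(C,\eta)$ with the following property. If $\min_\sigma q(\sigma)\ge\eta$, then $A_q$ is a ratio policy with slopes $\theta_k(q)$ and offset $h$.*

The offset does not depend on the budget or the horizon. Some assumption on the support of $q$ is needed. If the only prices are 2 and 3, an agent with budget 3 bids 3 however many auctions remain.

Next, define the *margin* of a ratio policy under $p$ by
$$\Delta(p)=\min_{k\ge2:\ p(k)>0}\ \min\{\theta_k-m_{k-1}(p),\ m_k(p)-\theta_k\}.$$

**Theorem 3.** *Let $A$ be a ratio policy, for example $A_q$, and let $\Delta=\Delta(p)$.*

*(a) If $\Delta>0$, then $R_p^A(T)\le 2C(h+C)/\Delta+2C^3/\Delta^2$ for all $T$.*

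*(b) If $\Delta=0$, then $R_p^A(T)=\Theta(\sqrt T)$.*

*(c) If $\Delta<0$, then $R_p^A(T)=\Theta(T)$.*

*The $O(\sqrt T)$ upper bound holds uniformly over all $p$ with $\Delta(p)\ge0$.*

Thus the regret is bounded exactly when the slopes strictly interlace the true spending rates. Lueker's rule has margin zero even when $q=p$. The lower bound in (b) does not use the minimum bid, so the logarithmic guarantee quoted in [14, Proposition 1] does not carry over to integer prices.

We now state the main result. Let $r(q)=\min_{k\ge2}r_k(q)$.

**Theorem 4.** *There are constants $K,c,T_0>0$, depending only on $q$, such that the following hold.*

*(a) If $\mathrm{KL}(p\|q)\le r(q)-\xi$ with $\xi>0$, then $R_p^{A_q}(T)\le K/\xi^2$ for all $T$. If $\mathrm{KL}(p\|q)\le r(q)$, then $R_p^{A_q}(T)\le K\sqrt T$. Every larger KL ball contains a $p$ with $R_p^{A_q}(T)=\Theta(T)$.*

*(b) Let $k$ attain $r(q)$, and let $p^\pm$ be as in Lemma 1, so that $\mathrm{KL}(p^\pm\|q)=r(q)$. For $T\ge T_0$ and $B=\lfloor\theta_k(q)T\rfloor$, every Markov policy $A$ satisfies*
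$$\max\{R_{p^+}^A(B,T),\ R_{p^-}^A(B,T)\}\ge c\sqrt T.$$

The policy in (b) may be randomised, non-monotone, and designed with knowledge of $B$, $T$ and both candidates $p^\pm$. Hence $A_q$ has the optimal order of worst-case regret among Markov policies on every ball of radius at most $r(q)$.

Since a fixed accuracy suffices, exploration can be short.

**Theorem 5.** *Suppose that every nonzero $p(\sigma)$ is at least $\mu$. For $\delta\in(0,1)$, run $\varepsilon$-First with*
$$\nu=\frac{\mu^2}{48C},\qquad n_0=\Big\lceil\frac{C^2}{2\nu^2}\ln\frac{2C}{\delta}\Big\rceil.$$
*With probability at least $1-\delta$, its regret conditional on the exploration phase is at most $(C+1)n_0+K(C,\mu)$, for any $B$ and $T$. With $\delta=1/T$, its expected regret is $O(\ln T)$, uniformly in $B$.*

At a fixed confidence level this bound does not grow with $T$, whereas the bound of [14] grows as $T^{2/3}$. Their bound, on the other hand, does not involve $\mu$.

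## 6 Numerical Evaluation

We evaluate the formulas for $q$ uniform on $\{1,2,3\}$; no simulation is involved. Here $(m_1,m_2,m_3)=(\frac13,1,2)$, $r_2\approx0.133$ and $r_3\approx0.197$.

| Policy computed from $q$ | $\theta_2$ | $\theta_3$ | KL radius of bounded regret |
|---|---|---|---|
| Lueker | 1 | 2 | 0 |
| Midpoint | 0.667 | 1.5 | 0.085 |
| Bellman | 0.586 | 1.5 | 0.133 |

Suppose the truth is $p=(0.30,0.16,0.54)$, so the estimate overstates the middle price's probability by more than a factor of two. The true spending rates are $(0.30,0.62,2.24)$. By Theorem 3, the Bellman policy has bounded regret and the other two have linear regret.

There are also distributions outside the ball that favour the midpoint rule. The optimality in Theorem 4 concerns the radius.

## 7 Conclusions

The Bellman policy for budget-limited bidding switches along straight lines, up to a constant. The slopes of these lines maximise the KL radius within which regret stays bounded. Solving the MDP once with a rough estimate is therefore enough, and no other Markov policy can enlarge this radius.

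We have not optimised the offset $h$, which may be large when some prices are rare. We also leave open whether the same robustness holds with several budgets.

## References

[1] Addario-Berry, L. and Reed, B. A. (2008). Ballot theorems, old and new. In *Horizons of Combinatorics*, 9–35.

[2] Amin, K., Kearns, M., Key, P., and Schwaighofer, A. (2012). Budget optimization for sponsored search: Censored learning in MDPs. In *UAI*, 54–63.

[3] Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 231–260.

[4] Arlotto, A., Kuo, Y.-T., and Xie, X. (2026). Reoptimization in the dynamic and stochastic knapsack problem: From near-optimality to distributional equivalence. arXiv:2611.37827.

[5] Besbes, O., Kanoria, Y., and Kumar, A. (2022). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

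[6] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4), 493–507.

[7] Flajolet, A. and Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

[8] Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 257–280.

[9] Li, M. and Zhang, J. (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

[10] Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms*, 29(2), 277–305.

[11] Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 780–798.

[12] Papastavrou, J. D., Rajagopalan, S., and Kleywegt, A. J. (1996). The dynamic and stochastic knapsack problem with deadlines. *Management Science*, 42(12), 1706–1718.

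[13] Suzukawa, A. (2004). Unbiased estimation of functionals under random censorship. *Journal of the Japan Statistical Society*, 153–172.

[14] Tran-Thanh, L., Stavrogiannis, L., Naroditskiy, V., Robu, V., Jennings, N. R., and Key, P. (2014). Efficient regret bounds for online bid optimisation in budget-limited sponsored search auctions. In *UAI*.

[15] Vera, A., Arlotto, A., Gurvich, I., and Levin, E. (2024). Dynamic resource allocation: The geometry and robustness of constant regret. *Mathematics of Operations Research*. doi:10.1287/moor.2020.0334.

[16] Vera, A. and Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 1368–1391.

## Appendix A: The Slopes and Two Random Walks

**Proof of Lemma 1.** Let $a=\min_\sigma y_k(\sigma)$, which is 0 for $k<C$ and 1 for $k=C$. Since $C\ge3$, the interval
$$J=\big(\max\{m_{k-1}(q),a\},\ \min\{m_k(q),k-1\}\big)$$
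is nonempty. For $\theta\in J$ there are unique $\alpha,\beta>0$ such that the tilts $p^+\propto qe^{\beta y_{k-1}}$ and $p^-\propto qe^{-\alpha y_k}$ satisfy $m_{k-1}(p^+)=m_k(p^-)=\theta$. For any $p$,
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|p^+)+\mathrm{KL}(p^+\|q)+\beta(m_{k-1}(p)-\theta),$$
and the corresponding identity holds for $p^-$. So $p^\pm$ are the unique minimisers in $I_k^\pm(\theta)$. The difference $I_k^+-I_k^-$ has derivative $\alpha+\beta>0$ on $J$. It is continuous on the closure of $J$, where both terms are finite, convex and lower semicontinuous.

The difference is negative at the left endpoint. This is clear if the endpoint is $m_{k-1}(q)$. Otherwise $k=C$ and the endpoint is 1. The point mass at 1 is then the only feasible point for $I_k^-$. It is feasible for $I_k^+$ but not optimal, since that minimiser is a tilt. In the same way, using the point mass at $k-1$, the difference is positive at the right endpoint.

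Hence there is a unique root, and it lies in $J$. Continuity follows from the implicit function theorem, and (3) follows from the identities above. Finally, Pinsker's inequality gives
$$kq(k)=\big(\theta-m_{k-1}(q)\big)+\big(m_k(q)-\theta\big)\le2k\sqrt{r/2}.\qquad\square$$

For the rest of this appendix and in Appendix B, fix $k\ge2$ and $q$ with $\min q\ge\eta$, and draw prices from $q$. The constants $c,K>0$ depend only on $(C,\eta)$ and may change from line to line. By compactness, $\alpha,\beta,r\in[c,K]$. Put
$$Z_j^+=\sum_{i\le j}\big(y_{k-1}(x_i)-\theta\big),\qquad Z_j^-=\sum_{i\le j}\big(\theta-y_k(x_i)\big),\qquad w_n=\frac{e^{-rn}}{(n+1)^{3/2}}.$$
Splitting the sum at $N/2$ gives
$$\sum_{j=1}^Nw_{j-1}w_{N-j}\le Kw_N.\tag{4}$$

The following ballot estimates are standard (see [1]). We include a proof because we need them uniformly in $q$. Minima include the index $j=0$.

**Lemma 6.** *For $Z\in\{Z^+,Z^-\}$, $n\ge0$ and $a\ge0$,*
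$$P\Big(\min_{j\le n}Z_j\ge0\Big)\ge cw_n,\qquad P\Big(\min_{j\le n}Z_j\ge-2C^2,\ Z_n\ge a\Big)\le Ke^{-ca}w_n.$$

**Proof.** Let $\tilde P$ draw prices from the corresponding $p^\pm$, and let $\lambda$ be the corresponding $\beta$ or $\alpha$. For an event $F$ determined by $n$ steps,
$$P(F)=e^{-rn}\,\tilde E[e^{-\lambda Z_n};F].$$
Under $\tilde P$ the steps are centred, bounded by $C$, and have variance at least $c$.

*Lower bound.* By the Berry–Esseen theorem, $\tilde P(0\le Z_n\le W)\ge c/\sqrt n$ for a large constant $W$ and all large $n$. If $Z_n\ge0$, the cyclic shift of the steps that starts after a minimum has nonnegative partial sums. Therefore $\tilde P(\min Z_j\ge0,\ Z_n\le W)\ge cn^{-3/2}$, which gives the claim. For bounded $n$, use that all steps are positive with probability at least $\eta^n$.

*Upper bound.* Let $s\ge0$. By optional stopping under $\tilde P$, the walk leaves $[-s,\sqrt m]$ at the top with probability at most $(s+C)/\sqrt m$, and its expected exit time is at most $K(s+C)(\sqrt m+C)$. So it stays at or above $-s$ for $m$ steps with probability at most $K(1+s)/\sqrt m$. The same holds for $-Z$.

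Now split the $n$ steps into thirds. The event $\{\min Z_j\ge-2C^2,\ Z_n\in[i,i+1)\}$ requires three things:

- the first third stays at or above $-2C^2$;
- the last third, read backwards, has partial sums at most $i+1+2C^2$;
- the sum of the middle third lies in a unit interval determined by the other two.

By Berry–Esseen, the last requirement has conditional probability at most $K/\sqrt n$. So for $i\ge0$ the event has $\tilde P$-probability at most $K(1+i)(n+1)^{-3/2}$, and this is trivial for $n<3$. Multiply by $e^{-rn-\lambda i}$ and sum over $i\ge\lfloor a\rfloor$. $\square$

## Appendix B: Proof of Theorem 2

### B.1 Differences of the Value Function

Extend the value function to all integers $B$ by setting $V_0(B)=\min\{B,0\}$ and
$$V_{n+1}(B)=\sum_\sigma q(\sigma)g_n^\sigma(B),\qquad g_n^\sigma(B)=\max\{V_n(B),\,1+V_n(B-\sigma)\}.$$
By induction, $V_n(B)=B$ for $B\le0$, and $D_n(B):=V_n(B)-V_n(B-1)$ lies in $[0,1]$. For $B\ge0$, the advantage $1+V_n(B-\sigma)-V_n(B)$ is nonincreasing in $\sigma$ and is at most 0 when $\sigma>B$. Thus $V_n(B)=G_q^*(B,n)$ for $B\ge0$.

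We say that $\sigma$ is *bought* at the state $(B,n+1)$ if this advantage is strictly positive. The *height* of a state $(B,n)$ is $B-\theta n$. We need the sign of
$$u_n(B)=1+V_n(B-k)-V_n(B).$$
It satisfies $u_{n+1}(B)=\sum_\sigma q(\sigma)f^\sigma$, where $f^\sigma=1+g_n^\sigma(B-k)-g_n^\sigma(B)$.

Let $d^\sigma=V_n(B-k)-V_n(B-\sigma)$. It is nonpositive for $\sigma\le k$ and nonnegative for $\sigma\ge k$. Expanding the maxima gives
$$f^\sigma\le\max\{d^\sigma,u_n(B-\sigma)\},\quad\text{with equality if $\sigma$ is bought};\tag{5}$$
$$f^\sigma\ge u_n(B)\quad\text{if $\sigma$ is not bought};\tag{6}$$
$$f^\sigma\le\max\{u_n(B),u_n(B-\sigma)\}.\tag{7}$$
Also $g_n^1(B)=1+V_n(B-1)$, so $f^1=u_n(B-1)$.

We need a substitute for concavity. The increment of $g_n^1$ at $B$ is $D_n(B-1)$. The increment of $g_n^2$ is at least
$$1+V_n(B-2)-g_n^2(B-1)=\min\{1-D_n(B-1),\,D_n(B-2)\}.$$
All other increments are nonnegative, so
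$$D_{n+1}(B)\ge\eta\min\{1,\,D_n(B-1)+D_n(B-2)\}\ge\eta\max\{D_n(B-1),D_n(B-2)\}.$$
Iterating $k$ times gives $D_n(B)\ge\eta^kD_{n-k}(B-j)$ for $k\le j\le2k$. Averaging over $k\le j<2k$ yields
$$D_n(B)\ge\frac{\eta^k}{k}\big(1-u_{n-k}(B-k)\big)\qquad(n\ge k).\tag{8}$$

Put $\kappa=\eta^{k+1}/(2k)$. Below, $h\ge4C^2$, and the constants $c,K$ depend on neither $h$ nor $N$.

### B.2 Above the Line

**Lemma 7.** *If $h$ is large enough in terms of $(C,\eta)$, then $u_N(B)>0$ at every state of height at least $h$.*

**Proof.** We use strong induction on $N$. Assume the claim for all $n<N$.

*Step 1: negative values near height $h$ are small.* Define the nonincreasing function
$$\pi_n(z)=P\Big(\min_{j\le n}Z_j^+>z-h,\ Z_n^+>z-k\Big).$$
We show by induction on $n<N$ that $u_n(B)\ge-k\,\pi_n(B-\theta n)$. For $n=0$ this reads $u_0(B)\ge-kI\{B<k\}$, which is true. At heights of at least $h$ it follows from the outer hypothesis.

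For $z<h$ we have $\pi_{n+1}(z)=E\,\pi_n(z+\theta-y_{k-1}(x))$. By (5) and (6),
$$f^\sigma\ge\min\{u_n(B),u_n(B-\sigma)\}\quad(\sigma<k),\qquad f^\sigma\ge\min\{u_n(B),0\}\quad(\sigma\ge k).$$
In both cases $f^\sigma\ge-k\pi_n(B-y_{k-1}(\sigma)-\theta n)$, which completes the inner induction. Lemma 6 now gives, with $\omega=Ke^{-ch}$,
$$u_n(B)\ge-\omega w_n\qquad\text{for $n<N$ and height at least $h-2C^2$.}\tag{9}$$

*Step 2: states that buy a dearer price.* Suppose that $k<n\le N$, that $(B,n)$ has height at least $h-C$, and that a price above $k$ is bought there. We claim that
$$u_n(B)\ge\kappa-K\omega w_n.\tag{10}$$

Consider any state $(B',n')$ with $1\le n'\le N$ and height at least $h-3C$. By (5), (6) and (9), every $f^\sigma$ there is at least $-\omega w_{n'-1}$. Hence, for each $\sigma$,
$$u_{n'}(B')\ge\eta\max\{f^\sigma,0\}-\omega w_{n'-1}.\tag{11}$$

At $(B,n)$ both $k$ and $k+1$ are bought. So (5) gives $f^{k+1}\ge D_{n-1}(B-k)$ and $f^k\ge u_{n-1}(B-k)$. Let $s=u_{n-1-k}(B-2k)$.

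- If $s\le\frac12$, then (8) gives $f^{k+1}\ge\eta^k/(2k)$, and (11) gives (10).
- If $s>\frac12$, apply (11) with $\sigma=k$ at $(B,n)$, and then with $\sigma=1$ at $(B-k-i,\,n-1-i)$ for $0\le i<k$. This gives $u_n(B)\ge\eta^{k+1}/2-\omega\sum_{i=1}^{k+1}w_{n-i}$, which implies (10).

*Step 3: stopping.* Let $(B,N)$ have height at least $h$. Set $X_0=B$. Let $X_j=X_{j-1}-x_j$ if $x_j$ is bought at $(X_{j-1},N-j+1)$, and $X_j=X_{j-1}$ otherwise. By (5) and (6), $M_j=u_{N-j}(X_j)$ is a supermartingale.

Call $j$ *good* if $N-j\le k$ or a price above $k$ is bought at $(X_j,N-j)$. Let $\tau$ be the first $j\ge0$ that is good or has $Z_j^-<0$. Before $\tau$ only prices up to $k$ are bought, so the height at $\tau$ is at least $h+Z_\tau^-\ge h-C$. There are three cases:

- If $N-\tau\le k$, then $X_\tau-k$ pays for all remaining auctions, so $M_\tau=1$.
- If $\tau$ is good and $N-\tau>k$, then (10) applies.
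- If $\tau$ is not good, then $\tau\ge1$ and (9) applies.

Therefore
$$u_N(B)\ge EM_\tau\ge\kappa\,P(\tau\text{ is good})-K\omega\,Ew_{N-\tau}.$$
If $Z^-$ stays nonnegative for $N$ steps, then $\tau$ is good. If $\tau=j\ge1$, then $Z^-$ stays nonnegative for $j-1$ steps. Lemma 6 thus gives $P(\tau\text{ is good})\ge cw_N$ and $P(\tau=j)\le Kw_{j-1}$. By (4),
$$u_N(B)\ge(c\kappa-K\omega)\,w_N.$$
This is positive once $h$ exceeds a constant that does not depend on $N$. $\square$

### B.3 Below the Line

**Lemma 8.** *If $h$ is large enough in terms of $(C,\eta)$, then $u_N(B)<0$ at every state of height at most $-h$.*

**Proof.** Again assume the claim for all $n<N$.

*Step 1: positive values near height $-h$ are small.* Define the nondecreasing function
$$\pi_n'(z)=P\Big(\min_{j\le n}Z_j^->-h-z,\ Z_n^-\ge k-z\Big).$$
We show that $u_n(B)\le\pi_n'(B-\theta n)$ for $n<N$. The base case is $u_0(B)\le I\{B\ge k\}$, and heights of at most $-h$ are covered by the outer hypothesis.

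For $z>-h$ we have $\pi_{n+1}'(z)=E\,\pi_n'(z+\theta-y_k(x))$. Using (5) for $\sigma\le k$ and (7) for $\sigma>k$ gives $f^\sigma\le\pi_n'(B-y_k(\sigma)-\theta n)$, as required. By Lemma 6, with $\omega=Ke^{-ch}$,
$$u_n(B)\le\omega w_n\qquad\text{for $n<N$ and height at most $-h+2C^2$.}\tag{12}$$
Take $h$ large enough that $\omega\le\frac12$.

*Step 2: a unit of budget has positive value.* Suppose that $1\le n\le N$ and that $(B,n)$ has height at most $-h$. We claim that $D_{n-1}(B-k+1)\ge\kappa$.

If $n\le k$, then $B\le0$ and the left side equals 1. Otherwise the state $(B-2k+1,\,n-1-k)$ has height at most $-h+C^2$, and the claim follows from (8) and (12). Consequently $d^\sigma\le-\kappa$ at $(B,n)$ for all $\sigma<k$.

*Step 3: stopping.* Let $(B,N)$ have height at most $-h$, and set $X_0=B$. If $x_j<k$, let $X_j=X_{j-1}-x_j$. Otherwise let $X_j$ be whichever of $X_{j-1}$ and $X_{j-1}-x_j$ has the larger value of $u_{N-j}$. The height at time $j$ is at most $-h-Z_j^+$.

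Let $\tau$ be the first $j$ with $Z_j^+<0$ or $j=N$. By (5), (7) and Step 2, $M_j=\max\{u_{N-j}(X_j),-\kappa\}$ is a submartingale up to $\tau$.

The height at $\tau$ is at most $-h+C$. If $\tau=N$, then $X_N\le0$ and $u_0(X_N)=1-k$, so $M_\tau=-\kappa$. Otherwise $\tau\ge1$ and (12) gives $M_\tau\le\omega w_{N-\tau}$. Lemma 6 gives $P(\tau=N)\ge cw_N$ and $P(\tau=j)\le Kw_{j-1}$ for $j\geq1$. By (4),
$$u_N(B)\le EM_\tau\le(-c\kappa+K\omega)\,w_N,$$
which is negative for large $h$. $\square$

**Proof of Theorem 2.** The brackets in (1) are nonincreasing in $\sigma$. So every maximising bid is at least $k$ when $u_n(B')>0$, and is below $k$ when $u_n(B')<0$. Lemmas 7 and 8, with $n=n_t-1$, give (2) with offset $h+C$. The slopes are strictly increasing by Lemma 1.

It remains to show that the bid is at least 1 when $B\ge1$, that is, $D_n(B)<1$. This holds for $n=0$. In the inductive step every $g_n^\sigma$ has increment at most 1, and one increment is strictly smaller. For $B\ge2$, that of $g_n^1$ is $D_n(B-1)<1$. For $B=1$, that of $g_n^2$ is $D_n(1)<1$. $\square$

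## Appendix C: Proof of Theorem 3

Prices are now drawn from $p$, and $m_k=m_k(p)$.

### C.1 Comparison with Hindsight

We use compensated coupling [16]. Let
$$\Phi_t(B')=\max\Big\{\sum_{s\ge t}a_s:\ \sum_{s\ge t}a_sx_s\le B',\ 0\le a_s\le1\Big\},$$
$$\ell_t=\Phi_t(B_t)-I\{b_t\ge x_t\}-\Phi_{t+1}(B_{t+1}).$$
Then $\sum_t\ell_t$ equals $\Phi_1(B)$ minus the number of wins. Hence $R_p^A(B,T)\le L^A:=E\sum_t\ell_t$.

Write $S_t^j=\sum_{s>t}y_j(x_s)$. The function $\Phi_{t+1}$ has slope $1/j$ on $(S_t^{j-1},S_t^j)$ and slope 0 beyond $S_t^C$. Also, $\Phi_t(B')$ is the maximum of $a+\Phi_{t+1}(B'-ax_t)$ over feasible $a\in[0,1]$. It follows that $0\le\ell_t\le C$, and that when $x_t=k$:

- **(W)** After a win, $\ell_t=0$ if $S_t^{k-1}\le B_t-k$, and $\ell_t\ge1/C$ if $S_t^{k-1}\ge B_t$.
- **(L)** After a loss, $\ell_t=0$ if $S_t^k\ge B_t$, and $\ell_t\ge1/C$ if $S_t^k\le B_t-k$.

### C.2 Positive Margin

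If $x_t=1$, then $\ell_t=0$. Suppose that $x_t=k\ge2$. A win implies $B_t>\theta_kn_t-h$, and a loss implies $B_t<\theta_kn_t+h$. By (W) and (L), $\ell_t>0$ requires a one-sided deviation of $S_t^{k-1}$ or $S_t^k$ from its mean by at least $\Delta n_t-h-C$.

For $n_t\ge2(h+C)/\Delta$, Hoeffding's inequality bounds the probability of this by $\exp(-\Delta^2n_t/(2C^2))$. Summing over $t$ gives
$$L^A\le2C(h+C)/\Delta+2C^3/\Delta^2,\tag{13}$$
which proves (a).

Every $p$ admits a ratio policy with positive margin. Choose $\theta_k\in(m_{k-1},m_k)$ if $p(k)>0$, and $\theta_k$ slightly above $\theta_{k-1}$ otherwise. Applying (13) to this policy gives $E\Phi_1(B)-G_p^*(B,T)\le K_p$ for a constant $K_p$. So every policy $A$ satisfies
$$R_p^A(B,T)\ge L^A-K_p.\tag{14}$$

### C.3 The Upper Bound for Nonnegative Margin

Let $M$ be the maximum of $|\sum_{s\in J}(y_j(x_s)-m_j)|$ over all $j$ and all time intervals $J$. Put $H=h+C+M$. By Doob's inequality, $EH=O(\sqrt T)$ uniformly in $p$. Every price $j$ in the support of $p$ satisfies $m_{j-1}\le\theta_j\le m_j$. We use two facts, valid for $s\le T+1$.

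*If a price of at most $k$ was lost before time $s$, then $B_s\le\theta_kn_s+H$.* Let $t$ be the last such time, and let $j=x_t$. Then $B_t<\theta_jn_t+h$. All prices up to $k$ are won strictly between $t$ and $s$, at a total cost of at least $\theta_j(s-t)-C-M$.

*If a price of at least $k\ge2$ was won before time $s$, then $B_s\ge\theta_kn_s-H$.* Let $t$ be the last such time, and let $j=x_t$. Then $B_t>\theta_jn_t-h$. The spending at times $t,\dots,s-1$ is at most $C+m_{j-1}(s-t)+M$.

Suppose that a price $k$ is lost and a price $k'>k$ is won, and let $s$ be the later of the two times. The two facts and (2) give
$$\theta_{k'}n_s-H\le B_s\le\theta_kn_s+H.$$
So $n_s\le n^*:=\min\{T,\lfloor2H/g\rfloor\}$, where $g$ is the smallest gap between slopes. Hence, before the last $n^*$ auctions, no price that is won exceeds a price that is lost.

If no auction is lost, then $\sum_t\ell_t=0$. Otherwise the first fact gives $B_{T+1}\le H$, so the budget before the last $n^*$ auctions is at most $H+Cn^*$. In the earlier auctions the policy won the cheapest prices, so hindsight can add at most $H+Cn^*$ wins there. Thus $\sum_t\ell_t\le H+(C+1)n^*$, and $L^A=O(\sqrt T)$ uniformly in $p$.

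### C.4 The Lower Bounds

Suppose that $\Delta\le0$, and let $k$ attain the minimum in its definition. Set
$$B=\Big\lfloor\frac{m_{k-1}+m_k}{2}\,T\Big\rfloor,\qquad n=\Big\lfloor\frac{k\,p(k)}{4C}\,T\Big\rfloor,\qquad s=T-n+1.$$
With probability tending to 1,
$$\sum_{t<s}y_{k-1}(x_t)+Cn\le B<\sum_{t<s}y_k(x_t).\tag{15}$$
On this event $\Phi_1(B)=B/k+\sum_t(1-x_t/k)^+$, and therefore
$$k\sum_t\ell_t=W:=B_{T+1}+\sum_{t\text{ won}}(x_t-k)^++\sum_{t\text{ lost}}(k-x_t)^+.$$
We show that, with probability bounded away from zero, (15) holds and
$$CW\ge|\Delta|n+\sqrt n-\ln T.\tag{16}$$
Since $\ell_t\ge0$, this and (14) give the lower bounds in (b) and (c). The upper bound in (c) is trivial.

*Case 1: $\theta_k=m_k+|\Delta|$.* If no bid before $s$ reaches $k$, then $B_s\ge Cn$ by (15). Otherwise let $t$ be the time of the last such bid. By (2),
$$B_s\ge\theta_kn-h-C-\sum_{t<i<s}\big(y_{k-1}(x_i)-\theta_k\big).$$
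The maximum of the last sum over $t$ is stochastically dominated by the supremum of a random walk with negative drift. So $B_s\ge\theta_kn-\ln T$ with probability tending to 1.

The variable $y_k(x)$ is not constant, because $p(k)>0$ and $m_k\le\theta_k<k$. By the central limit theorem, $\sum_{t\ge s}y_k(x_t)\le m_kn-\sqrt n$ with probability bounded away from zero. Then at least $|\Delta|n+\sqrt n-\ln T$ of the budget is left over or spent on prices above $k$. This gives (16).

*Case 2: $\theta_k=m_{k-1}-|\Delta|$.* By (15), some bid before $s$ is below $k$. If $t$ is the time of the last one, then
$$B_s\le\theta_kn+h+C+\sum_{t<i<s}\big(\theta_k-y_k(x_i)\big).$$
As before, $B_s\le\theta_kn+\ln T$ with probability tending to 1.

The variable $y_{k-1}(x)$ is not constant, because $p(k)>0$ and $m_{k-1}\ge\theta_k>0$. So $\sum_{t\ge s}y_{k-1}(x_t)\ge m_{k-1}n+\sqrt n$ with probability bounded away from zero. Then the lost prices below $k$ total at least $|\Delta|n+\sqrt n-\ln T$. This gives (16). $\square$

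## Appendix D: Proofs of Theorems 4 and 5

**Proof of Theorem 4(a).** By (3), $\mathrm{KL}(p\|q)\le r(q)-\xi$ implies $\Delta(p)\ge c\xi$ for all $\xi\ge0$. Both upper bounds now follow from Theorems 2 and 3.

For the last claim, take $k$ attaining $r(q)$ and increase the tilt in $p^+$ slightly. This makes $m_{k-1}(p)>\theta_k(q)$, with divergence arbitrarily close to $r(q)$. Theorem 3(c) applies. $\square$

**Proof of Theorem 4(b).** Write $\theta=\theta_k(q)$ and $T'=\lfloor T/2\rfloor$. Constants depend only on $q$. Call $b^+=k-1$ the *right bid* under $p^+$, and $b^-=k$ the right bid under $p^-$. All other bids are *wrong*. In both cases the right bid costs $\theta$ on average.

*Step 1: one distribution meets many wrong bids.* Let $\varphi_t^\pm(B')$ be the probability that $A$ does not bid $b^\pm$ at $(B',t)$. Set it to 1 where $A$ is undefined. Since $A$ is Markov, $\varphi_t^++\varphi_t^-\ge1$ everywhere.

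Let $Y^\pm$ be the random walk with steps $y_{b^\pm}(x)$, where $x\sim p^\pm$. Define
$$U_t^\pm(B')=\sum_{s=t}^{T'}E\,\varphi_s^\pm\big(B'-Y_{s-t}^\pm\big).$$
Both step distributions have mean $\theta$ and charge two consecutive integers. By the local central limit theorem, for large $j$ both $Y_j^+$ and $Y_j^-$ give mass at least $c/\sqrt j$ to each integer within $\sqrt j$ of $\theta j$. Hence $U_1^+(B)+U_1^-(B)\ge2c_1T$ for a constant $c_1>0$ and large $T$.

Choose a sign with $U_1(B)\ge c_1T$. We drop the superscript, and run $A$ under that distribution, with $Y$ built from the same prices.

*Step 2: the policy cannot avoid these states cheaply.* The total variation distance between $Y_j$ and $Y_j+1$ is at most $K/\sqrt{j+1}$. To see this, write the step distribution as a mixture with a fair coin on two consecutive integers, and condition on everything except the coin outcomes. Summing over $j$ shows that $U_t$ is $K\sqrt T$-Lipschitz.

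Put $\Lambda=6C/c_1$. Let $\tau$ be the first $t$ with $|B_t-\theta n_t|>\Lambda\sqrt T$, capped at $T'+1$. Let $N$ count the wrong bids before $\tau$.

We have $U_t(B')=\varphi_t(B')+E\,U_{t+1}(B'-y_b(x))$, and a wrong bid changes the next budget by at most $C$. So the expected decrease of $U_t(B_t)$ at time $t$ is at most $K\sqrt T\,\varphi_t(B_t)$. Since $U_t\le T$ and $U_{T'+1}=0$, telescoping gives
$$c_1T\le K\sqrt T\,EN+T\,P(\tau\le T').$$
Moreover, $|B_\tau-\theta n_\tau|\le1+\max_{j\le T}|Y_j-\theta j|+CN$. By the inequalities of Doob and Markov,
$$P(\tau\le T')\le\frac{3C\sqrt T+C\,EN}{\Lambda\sqrt T}=\frac{c_1}2+\frac{c_1\,EN}{6\sqrt T}.$$
Together these give $EN\ge c\sqrt T$.

*Step 3: each wrong bid has a constant cost.* For $t<\tau$, the sum $S_t^b$ has at least $T/2$ terms, and its mean is within $\Lambda\sqrt T+C$ of $B_t$. By the central limit theorem, each of the events $\{S_t^b\ge B_t\}$ and $\{S_t^b\le B_t-C\}$ has conditional probability at least $c$.

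If $b_t>b$, apply (W) to the first event with $x_t=b+1$. If $b_t<b$, apply (L) to the second event with $x_t=b$. Since $p^\pm$ have full support, the conditional expectation of $\ell_t$ is at least $c$ in both cases. Therefore $L^A\ge c\,EN\ge c\sqrt T$, and (14) completes the proof. $\square$

**Proof of Theorem 5.** If $B<Cn_0$ or $T\le n_0$, then $G_p^*(B,T)\le Cn_0$ and there is nothing to prove. Otherwise no exploration bid is capped, and $\hat p(\sigma)$ is an average of i.i.d. variables in $[0,C]$ with mean $p(\sigma)$. By Hoeffding's inequality, $\max_\sigma|\hat p(\sigma)-p(\sigma)|\le\nu$ with probability at least $1-\delta$.

On this event, the normaliser $Z=\sum_\sigma(\hat p(\sigma)+2\nu)$ is at most $1+3C\nu=1+\mu^2/16$, and $q\ge(p+\nu)/Z$. Hence
$$\min q\ge\nu/2,\qquad \mathrm{KL}(p\|q)\le\ln Z\le\mu^2/16.$$
For each $k\ge2$ in the support of $p$ we have $q(k)\ge\mu/2$, so $r_k(q)\ge\mu^2/8$ by Lemma 1. The tilts $\alpha,\beta$ are bounded on $\{\min q\ge\nu/2\}$, so (3) gives $\Delta(p)\ge c(C,\mu)>0$.

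By Theorem 2 and (13), the exploitation phase contributes at most $K(C,\mu)$ to the conditional expectation of $\sum_t\ell_t$. The exploration phase contributes at most $Cn_0$. Finally,
$$\Phi_{n_0+1}(B)\le\Phi_1(B)\le\Phi_{n_0+1}(B)+n_0,$$
so the conditional expectation of $\Phi_1(B)$ is at least $G_p^*(B,T)-n_0$. This proves the first claim. With $\delta=1/T$, the failure event adds at most 1 to the expected regret. $\square$
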